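\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ypred}{\widehat{Y}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tnu}{\tilde{\nu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}

\title{\textbf{The Exact Cost of Approximate Statistical Parity in Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhao} proved that under exact statistical parity, the $\ell_p$ errors of a regressor on two groups sum to at least the Wasserstein distance between their target distributions. We strengthen this inequality to a description of all attainable vectors of group errors. The result covers any number of groups, every $1\le p<\infty$, and every concave bound on the disparity of selection rates, including the usual Kolmogorov--Smirnov relaxation and the four-fifths rule. The least error is an explicit integral in which quantile intervals take the place of the quantiles in the Wasserstein barycenter formula. For every choice of target distributions it is attained, on suitable features, by a clipping rule. For regressors that cannot see the protected attribute, we prove a larger bound that is optimal given the overlap between groups. In the other direction, whenever a perfect blind regressor exists, we construct an approximately fair blind regressor whose error is at most a constant times the Wasserstein distance divided by the tolerance, and we determine the best constants.
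\end{abstract}

\section{Introduction}
A score used in lending or hiring satisfies statistical parity if it has the same distribution in every demographic group. When the quantity being predicted is distributed differently across groups, this requirement must cost accuracy. The main theorem of \citet[Theorem 3.1]{zhao} quantifies the cost. If $\nu_0,\nu_1$ are the target distributions of two groups and $\eps_0,\eps_1$ are the $\ell_p$ errors of an exactly fair regressor on them, then
\begin{equation}\label{eq:zhao}
\eps_0+\eps_1\ \ge\ W_p(\nu_0,\nu_1).
\end{equation}
In practice parity is imposed with a tolerance. Following \citet{agarwal}, Zhao poses fair regression with the constraint that selection rates differ by at most $\epsilon$ at every threshold, that is, with a Kolmogorov--Smirnov (KS) constraint. Inequality~\eqref{eq:zhao} does not cover $\epsilon>0$. Its approximate version in that paper assumes that the predictions are close in $W_p$, which a small KS distance does not imply for unbounded predictions.

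Explicit optimal regressors are now known for exact parity and for Wasserstein relaxations when the protected attribute is available \citep{chzhen,legouic,minimax,wang}. Without the attribute, there are optimal transport characterizations for two groups and squared loss \citep{divol,lince}. For the KS constraint, the closest result we know is that of \citet{xian}, who express the optimal squared error as a minimum over tuples of distributions and solve a discretized linear program. We solve this problem explicitly, for every $p$ and for a wider class of constraints. Informally:
\begin{quote}\itshape
At each rank $u$, assign to every group the interval between the $u$-quantile and the $(u+\epsilon)$-quantile of its target. The unavoidable cost of $\epsilon$-statistical parity is the cost of reaching all these intervals from one point, integrated over $u$.
\end{quote}

Inequality~\eqref{eq:zhao} is stated for regressors that are blind to the protected attribute, but its proof does not use blindness. We show how much blindness adds when the groups overlap. For two groups we obtain, with no further hypothesis,
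\begin{equation}\label{eq:headline}
\eps_0+\eps_1\ \ge\ \gamma^{-1/p}\,\tau^{1/p-1/q}\;W_{q,\epsilon}(\nu_0,\nu_1),\qquad 1\le q\le p.
\end{equation}
Here $W_{q,\epsilon}$ is the $L_q$ norm of the gap between the two quantile intervals, and $\tau\le\gamma\le1$ measure how distinguishable the groups are on average and at worst. At $\epsilon=0$ and $q=p$, this multiplies the right side of~\eqref{eq:zhao} by $\gamma^{-1/p}\ge1$.

The same quantities also bound the cost from above. If the target is a function of the features, some blind $\epsilon$-fair regressor has
\[
\eps_0+\eps_1\ \le\ \frac{p}{(p+1)^{1+1/p}}\cdot\frac{W_1(\nu_0,\nu_1)}{\epsilon},
\]
and this constant is best possible. We also give finite-sample and noisy versions of the lower bound. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\paragraph{Notation}
Fix $1\le p<\infty$. Let $\mu$ be the law of $(X,A,Y)$, with features $X\in\RR^d$, protected attribute $A\in\{0,\dots,k-1\}$ and target $Y\in\RR$. We assume $\pi_a:=\Pr(A=a)>0$ and $\Exp|Y|^p<\infty$. Given $A=a$, let $\mu_a$ be the law of $(X,Y)$ and $\nu_a$ the law of $Y$. Write $\nu=(\nu_a)_a$. Let $F_a$ be the distribution function of $\nu_a$ and $Q_a$ its quantile function, so that $Q_a(u)\le t$ if and only if $u\le F_a(t)$, for $0<u<1$. A \emph{weight vector} $w$ has positive entries with sum one. We call $\mu$ \emph{revealing} if $(A,Y)$ is almost surely a function of $X$.

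\paragraph{Fairness Definition}
A \emph{blind} regressor is $\Ypred=h(X,S)$, where the seed $S$ is uniform on $(0,1)$ and independent of $(X,A,Y)$. It is \emph{deterministic} if it ignores $S$. An \emph{aware} regressor may also use $A$. Let $H_a$ be the distribution function of $\Ypred$ given $A=a$.

\begin{definition}[$\psi$-Parity]
Let $\psi:[0,1]\to[0,1]$ be continuous and concave, with $\psi(u)\ge u$ and $\psi(0)<1$. A regressor satisfies \emph{$\psi$-parity} if $H_b(t)\le\psi(H_a(t))$ for all $a,b$ and all $t\in\RR$.
\end{definition}
The choice $\psi(u)=\min\{1,u+\epsilon\}$, with $0\le\epsilon<1$, gives \emph{$\epsilon$-statistical parity} ($\epsilon$-SP): $\sup_t|H_a(t)-H_b(t)|\le\epsilon$ for all $a,b$. Exact parity is $0$-SP. The choice $\psi(u)=(1+4u)/5$ gives the four-fifths rule at every threshold: $1-H_b(t)\ge\frac45(1-H_a(t))$.

Put $u_\psi:=\min\{u:\psi(u)=1\}$. By concavity, $\psi$ is strictly increasing and absolutely continuous on $[0,u_\psi]$. Its right derivative $\psi'$ is positive, finite and nonincreasing on $(0,u_\psi)$.

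\paragraph{Fair Regression}
The $\ell_p$ error on group $a$ is $\eps_a:=\Exp[\,|\Ypred-Y|^p\mid A=a]^{1/p}$. We study the vector $(\eps_a)_a$ and the objective $\sum_aw_a\eps_a^p$. For $w=\pi$ the latter is the population risk $\Exp|\Ypred-Y|^p$.

\paragraph{Wasserstein Distance}
$W_p(\nu_0,\nu_1)$ is the least $L_p$ distance between random variables with laws $\nu_0$ and $\nu_1$. On the line the monotone coupling is optimal \citep[Chapter 2]{santambrogio}, and
\begin{equation}\label{eq:quantile}
W_p^p(\nu_0,\nu_1)=\int_0^1|Q_0-Q_1|^p\,du,\qquad W_1(\nu_0,\nu_1)=\int_\RR|F_0-F_1|\,dt.
\end{equation}
For $0<u<1-\epsilon$, define the \emph{quantile interval} $I_a(u):=[Q_a(u),Q_a(u+\epsilon)]$. The distance between $I_a(u)$ and $I_b(u)$ is
\[
g_{ab}(u):=\big(Q_a(u)-Q_b(u+\epsilon)\big)_++\big(Q_b(u)-Q_a(u+\epsilon)\big)_+ ,
\]
and we set
\[
W_{p,\epsilon}(\nu_a,\nu_b):=\Big(\int_0^{1-\epsilon}g_{ab}(u)^p\,du\Big)^{1/p}.
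\]
Thus $W_{p,0}=W_p$. Since
\begin{equation}\label{eq:level}
\big(Q_b(u)-Q_a(u+\epsilon)\big)_+=\mathrm{Leb}\{t: F_b(t)<u\le F_a(t)-\epsilon\},
\end{equation}
Fubini's theorem gives $W_{1,\epsilon}(\nu_a,\nu_b)=\int_\RR(|F_a-F_b|-\epsilon)_+\,dt$.

\section{Main Results}
This section is organized around one question.
\begin{quote}\itshape
Given the target distributions of the groups and a tolerance for disparity, which errors can a regressor attain, and how does the answer change when it cannot tell the groups apart?
\end{quote}

\paragraph{A Simple Example}
\begin{example}[Shifted uniform targets]
Let $\nu_0$ and $\nu_1$ be uniform on $[0,1]$ and $[s,1+s]$, with $s>\epsilon$. Under $\epsilon$-SP, the prediction of rank $u$ in group 1 cannot exceed the prediction of rank $u+\epsilon$ in group 0. The targets of these ranks are $u+s$ and $u+\epsilon$, so a gap of $s-\epsilon$ has to be closed for each $u<1-\epsilon$. Corollary~\ref{cor:two} below shows that the least value of $\eps_0+\eps_1$ on a revealing instance is $(1-\epsilon)^{1/p}(s-\epsilon)$.

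To use the argument behind~\eqref{eq:zhao} instead, one would confine predictions to $[0,1+s]$ and bound the $W_p$ distance between their laws by $(1+s)\epsilon^{1/p}$. This gives $s-(1+s)\epsilon^{1/p}$. For $p=2$, $s=0.2$ and $\epsilon=0.05$ that bound is negative, while the true value is about $0.146$.
\end{example}

\subsection{The Cost of Approximate Statistical Parity}
For $0<u<u_\psi$ and $z\in\RR$, let
\[
J_a(u,z):=\big(Q_a(u)-z\big)_+^p+\psi'(u)\,\big(z-Q_a(\psi(u))\big)_+^p .
\]
For a nondecreasing $B:(0,u_\psi)\to\RR$ and a vector $w$ with positive entries, define
\[
e_a(B):=\Big(\int_0^{u_\psi}J_a(u,B(u))\,du\Big)^{1/p},\qquad
\cost_\psi(\nu;w):=\int_0^{u_\psi}\min_{z\in\RR}\sum_aw_aJ_a(u,z)\,du .
\]
In the case of $\epsilon$-SP we write $\cost_\epsilon$, and the formula reads
\begin{equation}\label{eq:ks}
\cost_\epsilon(\nu;w)=\int_0^{1-\epsilon}\min_{z\in\RR}\ \sum_aw_a\dist\big(z,I_a(u)\big)^p\,du .
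\end{equation}
For $\epsilon\ge1$ the constraint is empty, and we set $\cost_\epsilon=W_{p,\epsilon}=0$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\mu$ and every regressor with $\psi$-parity, blind or aware, there is a nondecreasing $B$ with $\eps_a\ge e_a(B)$ for all $a$.
\item[(ii)] If $\mu$ is revealing, then for every nondecreasing $B$ there is a blind regressor with $\psi$-parity and $\eps_a=e_a(B)$ for all $a$.
\item[(iii)] For every $w$ with positive entries, every regressor with $\psi$-parity satisfies
\[
\sum_aw_a\eps_a^p\ \ge\ \cost_\psi(\nu;w).
\]
If $\mu$ is revealing, equality holds for the regressor in (ii) when $B(u)$ is the smallest minimizer of $z\mapsto\sum_aw_aJ_a(u,z)$.
\end{enumerate}
\end{theorem}

For two groups and $\epsilon$-SP, the frontier of attainable errors is a line segment.

\begin{corollary}\label{cor:two}
Let $k=2$. Every regressor with $\epsilon$-SP satisfies
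\[
\eps_0+\eps_1\ \ge\ W_{p,\epsilon}(\nu_0,\nu_1).
\]
If $\mu$ is revealing, every pair of nonnegative numbers with sum $W_{p,\epsilon}(\nu_0,\nu_1)$ is the pair of errors of such a regressor.
\end{corollary}

\paragraph{Remark}
At $\epsilon=0$, Corollary~\ref{cor:two} contains~\eqref{eq:zhao}, and~\eqref{eq:ks} is the one-dimensional Wasserstein barycenter formula. Under $\epsilon$-SP the optimal regressor clips the target of an individual of within-group rank $u$ to the interval $[B(u-\epsilon),B(u)]$. This interval is the same for all groups, and undefined endpoints are read as infinite.

Any target distributions occur in the revealing instance $X=(A,U)$, $Y=Q_A(U)$, with $U$ uniform and independent of $A$. There the clipping rule can be applied to the rank $U$ and is deterministic. So for no choice of $\nu$, $\psi$ and $p$ can the theorem be improved without information about the features.

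\medskip
\citet{zhao} suggests treating many groups by averaging two-group bounds. Under exact parity the largest pairwise bound determines the worst-group error within a factor of two. With a tolerance, the factor grows with $k$.

\begin{proposition}\label{prop:pairs}
Let $\mu$ be revealing, let $D:=\max_{a,b}W_{p,\epsilon}(\nu_a,\nu_b)$, and let $M$ be the infimum of $\max_a\eps_a$ under $\epsilon$-SP. Then
\[
D/2\ \le\ M\ \le\ (k-1)^{1/p}D/2 .
\]
If $\epsilon=0$, then also $M\le D$. For every $0<\epsilon<1/\binom k2$, there are target distributions with $M=(k-1)^{1/p}D/2>0$.
\end{proposition}

Sampling error can be absorbed into the tolerance. Suppose that we observe $n$ independent draws from each $\mu_a$, and let $\hat\nu$ be the empirical target distributions. Fix a weight vector $w$, and let $\OPT(\mu)$ be the infimum of $\sum_aw_a\eps_a^p$ over blind regressors with $\epsilon$-SP.

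\begin{theorem}\label{thm:finite}
Let $0<\delta<1$ and $\zeta:=\sqrt{\log(2k/\delta)/(2n)}$. With probability at least $1-\delta$,
\[
\cost_{\epsilon+4\zeta}(\nu;w)\ \le\ \cost_{\epsilon+2\zeta}(\hat\nu;w)\ \le\ \cost_\epsilon(\nu;w)\ \le\ \OPT(\mu).
\]
The leftmost term tends to $\cost_\epsilon(\nu;w)$ as $n\to\infty$. Conversely, let $\hat L$ be any statistic of the sample with $\Pr_\mu(\hat L\le\OPT(\mu))\ge1-\delta$ for all $\mu$. Then $\Pr_\mu(\hat L\le\cost_\epsilon(\nu;w))\ge1-\delta$ whenever the law of $X$ has no atoms.
\end{theorem}

\paragraph{Remark}
The finite-sample bound of \citet[Theorem 3.2]{zhao} uses $W_1$, exact parity and bounded targets. Theorem~\ref{thm:finite} removes these restrictions. Its second half uses the sample--resample argument as in \citet{muller}. It shows that with continuous features, \eqref{eq:ks} is the largest cost that data can certify without assumptions, even for blind regressors.

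\subsection{The Additional Cost of Blindness}
When groups overlap, a blind regressor has to move members of several groups in order to move members of one. We describe overlap by a decomposition
\begin{equation}\label{eq:decomp}
\mu_a=\kappa\,\tmu_a+\sum_b\theta_b\,\tmu_b+\lambda\qquad\text{for all }a,
\end{equation}
where $0<\kappa\le1$, $\theta_b\ge0$, the $\tmu_a$ are probability measures and $\lambda$ is a nonnegative measure. Let $\tnu_a$ be the $Y$-marginal of $\tmu_a$.

\begin{theorem}\label{thm:blind}
For every decomposition~\eqref{eq:decomp} and every weight vector $w$, a blind regressor with $\epsilon$-SP satisfies
\[
\sum_aw_a\eps_a^p\ \ge\ \cost_{\epsilon/\kappa}(\tnu;\kappa w+\theta)\ \ge\ \cost_\epsilon(\nu;w).
\]
The first bound is attained if $Y$ is a function of $X$ and the $X$-marginals of $\lambda,\tmu_0,\dots,\tmu_{k-1}$ are mutually singular.
\end{theorem}

Under a positivity assumption, this gives the exact minimum in terms of the target distributions.

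\begin{corollary}\label{cor:positivity}
Let $0<\kappa\le1$, and suppose that $\Pr(A=a\mid X,Y)\ge(1-\kappa)\pi_a$ almost surely for all $a$. Put $\bar\nu:=\sum_a\pi_a\nu_a$ and $\tnu_a:=\bar\nu+(\nu_a-\bar\nu)/\kappa$. For every weight vector $w$, a blind regressor with $\epsilon$-SP satisfies
\[
\sum_aw_a\eps_a^p\ \ge\ \cost_{\epsilon/\kappa}\big(\tnu;\ \kappa w+(1-\kappa)\pi\big).
\]
Equality is attained on a distribution that has the same $\pi$ and $\nu$ and meets the same assumption.
\end{corollary}

For two groups with $\mu_0\ne\mu_1$ there is a canonical decomposition. Let $\tau$ be the total variation distance between $\mu_0$ and $\mu_1$, and let $\gamma\in[\tau,1]$ be the least number with $|\mu_0-\mu_1|\le\gamma(\mu_0+\mu_1)$. Let $\nu_\pm$ be the $Y$-marginals of the probability measures $(\mu_0-\mu_1)_\pm/\tau$.

\begin{corollary}\label{cor:overlap}
Let $k=2$ and $1\le q\le p$. Every blind regressor with $\epsilon$-SP satisfies
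\[
\eps_0+\eps_1\ \ge\ (\tau/\gamma)^{1/p}\,W_{p,\epsilon/\tau}(\nu_+,\nu_-)\ \ge\ \gamma^{-1/p}\,\tau^{1/p-1/q}\,W_{q,\epsilon}(\nu_0,\nu_1).
\]
For $\epsilon=0$ and all $0<\tau\le\gamma\le1$, there is an instance with $\nu_0\neq\nu_1$ on which both bounds are attained.
\end{corollary}

\begin{example}[A weakly informative feature]\label{ex:binary}
Let $X=Y\in\{0,1\}$ and $\nu_0(\{0\})=\nu_1(\{1\})=(1+m)/2$, with $\epsilon<m\le1$. Then $\tau=\gamma=m$, and $\nu_+,\nu_-$ are the point masses at $0$ and $1$. Corollary~\ref{cor:overlap} gives
\[
\eps_0+\eps_1\ge(1-\epsilon/m)^{1/p}.
\]
This is attained by predicting $1/2$ with probability $1-\epsilon/m$ and $X$ otherwise. At $\epsilon=0$ the blind cost is $1$, whereas both~\eqref{eq:zhao} and the aware cost equal $m^{1/p}$. The ratio is unbounded. (Proposition 3.1 of \citet{zhao}, which suggests that blind regressors pay less, compares a lower bound on the blind cost with the exact aware cost.)
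\end{example}

\subsection{A Converse for Blind Regressors}
Example~\ref{ex:binary} shows that a small Wasserstein distance does not make exact parity cheap for a blind regressor. With a positive tolerance it does, however the groups overlap.

\begin{theorem}\label{thm:converse}
Suppose that $Y$ is a function of $X$. Let $0\le\epsilon'<\epsilon<1$ and
\[
L:=\frac{\max_{a,b}W_{1,\epsilon'}(\nu_a,\nu_b)}{\epsilon-\epsilon'} .
\]
There is a blind regressor with $\epsilon$-SP and $\max_a\eps_a\le cL/2$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k=2$ and $c=1$, with a deterministic regressor;
\item[(b)] $k$ is arbitrary and $c=(p+1)^{-1/p}$;
\item[(c)] $k=2$ and $c=p\,(p+1)^{-1-1/p}$.
\end{enumerate}
None of these constants can be lowered, even for $\epsilon'=0$. For (a) this holds at every $\epsilon$, and for (c) at every $\epsilon\le p/(p+1)$. For (b) it holds among constants independent of $k$ and $\epsilon$.
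\end{theorem}

\paragraph{Remark}
For instance, take $k=2$ and $p=1$. On every instance where $Y$ is a function of $X$,
\[
\frac{W_{1,\epsilon}(\nu_0,\nu_1)}{\gamma}\ \le\ \inf_{\text{blind, }\epsilon\text{-SP}}(\eps_0+\eps_1)\ \le\ \inf_{0\le\epsilon'<\epsilon}\frac{W_{1,\epsilon'}(\nu_0,\nu_1)}{4(\epsilon-\epsilon')}.
\]
The constructions for (a) and (b) are the familiar shifted grid and additive uniform noise. For (c) we pair the excess mass of the two groups and merge each pair with a probability that decreases with its length.

\subsection{Extension to the Noisy Setting}
Our lower bounds hold with or without noise, but with noise one also wants to bound the error in excess of the Bayes error. Let $1<p<\infty$. Let $f_a^*$ minimize the $\ell_p$ error on group $a$, let $\eps_a^*$ be its error, and let $\nu_a^*$ be the law of $f_a^*(X)$ in that group. Put $r:=\max\{p,2\}$ and $R_a:=(\eps_a^r-(\eps_a^*)^r)^{1/r}$. Put $\beta_p:=\sqrt{p-1}$ for $p\le2$ and $\beta_p:=2^{1/p-1}$ for $p>2$.

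\begin{proposition}\label{prop:noise}
For every weight vector $w$, a regressor with $\psi$-parity satisfies
\[
\sum_aw_aR_a^p\ \ge\ \beta_p^p\,\cost_\psi(\nu^*;w).
\]
For $p=2$, an aware regressor attains equality on every $\mu$. For $k=2$ and $\epsilon$-SP, we also have $R_0+R_1\ge\beta_pW_{p,\epsilon}(\nu_0^*,\nu_1^*)$.
\end{proposition}

\paragraph{Remark}
Proposition 3.2 of \citet{zhao} subtracts $2(\eps_0^*+\eps_1^*)$ from a Wasserstein distance and becomes empty under heavy noise. The right sides above do not involve the noise level. For $p=2$, the proposition solves aware fair regression under $\psi$-parity for every distribution. For example, with two groups the least excess mean squared error under $\epsilon$-SP is $\pi_0\pi_1W_{2,\epsilon}^2(\nu_0^*,\nu_1^*)$.

\section{Related Work}
\paragraph{Fair Regression}
\citet{agarwal} reduce KS-constrained regression to standard learning problems. They compare each group with the whole population, which for two groups is $\epsilon$-SP with a rescaled tolerance. \citet[Theorem 3.1]{xian} reduce the aware problem with squared loss to a barycenter problem over distributions in a common KS ball. Formula~\eqref{eq:ks} evaluates that minimum. \citet{charpentier} impose parity at finitely many thresholds and describe the solution through Lagrange multipliers.

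\citet{minimax} and \citet{wang} relax parity in Wasserstein distance. The latter obtain closed forms for two groups with squared loss, and a clipping rule for $W_\infty$ with many groups. Those constraints compare equal ranks, whereas ours compare different ranks. Bounding error rates by a curve is familiar from differential privacy \citep{dong}. \citet{barrio} use quantile functions and trimming in a related way to measure departures from stochastic order.

\paragraph{Tradeoff between Fairness and Accuracy}
\citet{chzhen} and \citet{legouic} identified the cost of exact parity for aware regressors with a Wasserstein barycenter, and \citet{feng} treat more general losses. For blind regressors with two groups and squared loss, \citet{divol} characterize the exactly fair optimum by a transport problem. \citet{lince} extend this to Wasserstein and total variation penalties. These characterizations are exact in their settings, but they do not cover KS constraints, other exponents or more groups.

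Corollary~\ref{cor:overlap} uses the Jordan decomposition of $\mu_0-\mu_1$, an idea that those works take from \citet{example}. The fact that mixing groups rescales a parity constraint appears in \citet{lamy}. The upper bound in Theorem~\ref{thm:converse}(b) follows the principle of \citet{dwork} that Lipschitz randomized maps turn small transport distance into approximate parity. \citet{geng} prove a related optimality property of uniform noise in differential privacy.

\section{Conclusion}
We have determined the best lower bound on the errors of an approximately fair regressor that can be stated in terms of the target distributions, together with a regressor that attains it. For blind regressors we found the best bound under a positivity assumption, and a converse with optimal constants. We do not have an explicit formula for the blind cost on an arbitrary instance. When the target is a function of the features, Theorems~\ref{thm:blind} and~\ref{thm:converse} bound it from both sides. The best constant in the converse for a fixed $k\ge3$ is also left open.

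\appendix
\section{Missing Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $G_a$ be the quantile function of $H_a$. Fix $a,b$ and $u\in(0,u_\psi)$, and put $t=G_b(\psi(u))$. Then $\psi(u)\le H_b(t)\le\psi(H_a(t))$. Since $\psi$ is strictly increasing on $[0,u_\psi]$, it follows that $u\le H_a(t)$. That is, $G_a(u)\le G_b(\psi(u))$. Hence the nondecreasing function $B:=\max_aG_a$ satisfies
\[
G_a(u)\le B(u)\le G_a(\psi(u))\qquad\text{for all }a\text{ and all }u\in(0,u_\psi).
\]
By~\eqref{eq:quantile},
\[
\eps_a^p\ \ge\ \int_0^1|Q_a-G_a|^p\ \ge\ \int_0^{u_\psi}\big(Q_a(u)-G_a(u)\big)_+^p\,du+\int_{\psi(0)}^1\big(G_a(v)-Q_a(v)\big)_+^p\,dv .
\]
Use $G_a\le B$ in the first integral on the right. In the second, substitute $v=\psi(u)$ and use $G_a\circ\psi\ge B$. This gives $\eps_a^p\ge e_a(B)^p$.

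(ii) For $v\in(0,1)$, define
\[
\overline B(v):=\begin{cases}B(v),&v<u_\psi,\\+\infty,&\text{otherwise,}\end{cases}\qquad
\underline B(v):=\begin{cases}B(\psi^{-1}(v)),&v>\psi(0),\\-\infty,&\text{otherwise.}\end{cases}
\]
Both functions are nondecreasing, and $\underline B\le\overline B$ because $\psi^{-1}(v)\le v$. Let
\[
T_a:=\min\big\{\overline B,\ \max\{\underline B,Q_a\}\big\}.
\]
Each $T_a$ is finite and nondecreasing, and
\begin{equation}\label{eq:interlace}
T_a(u)\le B(u)\le T_b(\psi(u))\qquad\text{for all }a,b\text{ and all }u\in(0,u_\psi).
\end{equation}
The rank $U:=(1-S)F_A(Y-)+SF_A(Y)$ is uniform in each group, and $Y=Q_A(U)$ almost surely \citep{ruschendorf}. These are the only properties of $U$ that we use. Since $\mu$ is revealing, $\Ypred:=T_A(U)$ is a blind regressor. Integrating the identity
\[
|T_a-Q_a|^p=(Q_a-\overline B)_+^p+(\underline B-Q_a)_+^p,
\]
with the same substitution as before, gives $\eps_a=e_a(B)$.

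To check parity, suppose that $H_b(t)>\psi(H_a(t))$. Then $H_a(t)<u_\psi$, and by continuity there is $u\in(H_a(t),u_\psi)$ with $\psi(u)<H_b(t)$. The set $\{T_b\le t\}$ is an initial segment of $(0,1)$ of length $H_b(t)$, so $T_b(\psi(u))\le t$. By~\eqref{eq:interlace}, $T_a(u)\le t$. Hence $H_a(t)\ge u$, a contradiction.

(iii) The inequality follows from (i). For equality, by (ii), it suffices to show that the stated $B$ exists and is nondecreasing. We use the monotone selection argument of \citet{topkis}. The function $J(u,z):=\sum_aw_aJ_a(u,z)$ is convex in $z$ and tends to infinity as $|z|\to\infty$, so it has a smallest minimizer $B(u)$. For all but finitely many $z$,
\[
\partial_zJ(u,z)=p\sum_aw_a\Big[\psi'(u)\big(z-Q_a(\psi(u))\big)_+^{p-1}-\big(Q_a(u)-z\big)_+^{p-1}\Big],
\]
where $x_+^0$ means $\mathbf 1\{x>0\}$. This expression is nonincreasing in $u$, because $\psi'$ is nonincreasing and $Q_a$ and $\psi$ are nondecreasing. So for $u<u'$, the difference $J(u',z)-J(u,z)$ is nonincreasing in $z$. For every $z<B(u)$ we obtain
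\[
J(u',z)-J(u',B(u))\ \ge\ J(u,z)-J(u,B(u))\ >\ 0 .
\]
Therefore $B(u')\ge B(u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Under $\epsilon$-SP, $e_a(B)$ is the $L_p(0,1-\epsilon)$ norm of $\dist(B,I_a)$. Since $\dist(B,I_0)+\dist(B,I_1)\ge g_{01}$, the inequality follows from Theorem~\ref{thm:main}(i) and Minkowski's inequality.

For attainment, consider the nondecreasing functions
\[
z_a(u):=\min\big\{Q_a(u+\epsilon),\ \max\{Q_0(u),Q_1(u)\}\big\}.
\]
If $I_0(u)$ and $I_1(u)$ meet, then $z_0(u)=z_1(u)$ lies in both. Otherwise $z_0(u)$ and $z_1(u)$ are their facing endpoints. So for $s\in[0,1]$, the function $B=(1-s)z_0+sz_1$ has $\dist(B,I_0)=s\,g_{01}$ and $\dist(B,I_1)=(1-s)g_{01}$. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}
\begin{proof}
Corollary~\ref{cor:two}, applied to each pair, gives $M\ge D/2$. For the upper bound take
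\[
B(u):=\tfrac12\big(\max_bQ_b(u)+\min_bQ_b(u+\epsilon)\big).
\]
Then
\[
Q_a(u)-B(u)\le\tfrac12\big(Q_a(u)-\min_bQ_b(u+\epsilon)\big),\qquad
B(u)-Q_a(u+\epsilon)\le\tfrac12\big(\max_bQ_b(u)-Q_a(u+\epsilon)\big).
\]
Hence $\dist(B,I_a)^p\le2^{-p}\sum_{b\ne a}g_{ab}^p$, and Theorem~\ref{thm:main}(ii) gives $M^p\le(k-1)2^{-p}D^p$. If $\epsilon=0$, the choice $B=Q_0$ gives $M\le D$.

For sharpness, let $N=\binom k2$ and choose $m$ with $\epsilon<m\le\min\{2\epsilon,1/N\}$. Number the pairs of groups by $j=1,\dots,N$. Every group puts mass $m$ on each block $\{2j,2j+1\}$, and its remaining mass at $2N+2$. If the $j$th pair is $a<b$, then within block $j$ group $a$ uses only $2j$, group $b$ uses only $2j+1$, and every other group splits its mass equally.

For this pair, $F_a=jm$ and $F_b=(j-1)m$ on $[2j,2j+1)$, while $|F_a-F_b|\le m/2\le\epsilon$ elsewhere. By~\eqref{eq:level}, $g_{ab}$ is the indicator of $((j-1)m,\,jm-\epsilon]$. Thus $D^p=m-\epsilon$. These $N$ intervals are disjoint, and on each of them the integrand of~\eqref{eq:ks} with uniform weights is at least $2^{1-p}/k$. Theorem~\ref{thm:main}(iii) gives
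\[
M^p\ \ge\ N(m-\epsilon)\,2^{1-p}/k\ =\ (k-1)\,2^{-p}D^p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
Let $\hat F_a$ and $\hat Q_a$ be the distribution and quantile functions of $\hat\nu_a$. By \citet{massart}, $\Pr(\sup_t|\hat F_a(t)-F_a(t)|>\zeta)\le2e^{-2n\zeta^2}=\delta/k$. So with probability at least $1-\delta$, all these suprema are at most $\zeta$. On that event $\hat Q_a(v)\le Q_a(v+\zeta)$ and $Q_a(v)\le\hat Q_a(v+\zeta)$ for $0<v<1-\zeta$. Consequently
\[
I_a(u+\zeta)\subseteq[\hat Q_a(u),\hat Q_a(u+\epsilon+2\zeta)]\qquad\text{for }0<u<1-\epsilon-2\zeta .
\]
By~\eqref{eq:ks}, $\cost_{\epsilon+2\zeta}(\hat\nu;w)\le\cost_\epsilon(\nu;w)$. Exchanging $\nu$ and $\hat\nu$, with $\epsilon+2\zeta$ in place of $\epsilon$, gives the first inequality. The last is Theorem~\ref{thm:main}(iii).

The $p$th root of the integrand in~\eqref{eq:ks} is a Lipschitz function of the endpoints of the intervals, and each $Q_a$ is continuous almost everywhere. So as $\zeta\downarrow0$, the integrand of $\cost_{\epsilon+4\zeta}(\nu;w)$, extended by zero, increases almost everywhere to that of $\cost_\epsilon(\nu;w)$. Monotone convergence gives the limit.

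For the converse, draw $N$ points from each $\mu_a$. Let $\mu^N$ be the resulting empirical instance and $\nu^N$ its target distributions. Almost surely all $kN$ feature vectors are distinct, so $\mu^N$ is revealing and $\OPT(\mu^N)=\cost_\epsilon(\nu^N;w)$. By the Lipschitz property and~\eqref{eq:quantile},
\[
\big|\cost_\epsilon(\nu^N;w)^{1/p}-\cost_\epsilon(\nu;w)^{1/p}\big|\ \le\ 2\max_aW_p(\nu_a^N,\nu_a).
\]
The right side tends to zero almost surely, since the $p$th moments are finite.

Now resample $n$ points with replacement from each group of $\mu^N$. With probability at least $1-kn^2/N$ no index repeats, and conditionally on this event the resample has the law of a sample from $\mu$. Applying the guarantee of $\hat L$ conditionally on $\mu^N$ shows that, for every $\eta>0$,
\[
\Pr\nolimits_\mu\big(\hat L>\cost_\epsilon(\nu;w)+\eta\big)\ \le\ \delta+\frac{kn^2}{N}+\Pr\big(\cost_\epsilon(\nu^N;w)>\cost_\epsilon(\nu;w)+\eta\big).
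\]
Let $N\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:blind} and Corollaries~\ref{cor:positivity} and~\ref{cor:overlap}}
\begin{proof}[Proof of Theorem~\ref{thm:blind}]
A blind regressor $h$ can be run on data from $\tmu_a$. Let $\tilde H_a$ and $\tilde\eps_a$ be its distribution function and error there. By~\eqref{eq:decomp},
\begin{equation}\label{eq:transfer}
H_a-H_b=\kappa(\tilde H_a-\tilde H_b),\qquad
\eps_a^p=\kappa\tilde\eps_a^p+\sum_b\theta_b\tilde\eps_b^p+\int\Exp|h(x,S)-y|^p\,d\lambda(x,y).
\end{equation}
So $h$ satisfies $\epsilon$-SP for $(\mu_a)_a$ exactly when it satisfies $(\epsilon/\kappa)$-SP for $(\tmu_a)_a$. Moreover, $\sum_aw_a\eps_a^p\ge\sum_a(\kappa w_a+\theta_a)\tilde\eps_a^p$. Theorem~\ref{thm:main}(iii) gives the first inequality.

Under the hypotheses for attainment, the instance $(\tmu_a)_a$ is revealing, and its features lie in a set that is null for the $X$-marginal of $\lambda$. On that set use the optimal regressor of Theorem~\ref{thm:main}(iii), or predict $Y$ if $\epsilon/\kappa\ge1$. Elsewhere predict $Y$. The integral in~\eqref{eq:transfer} vanishes, so equality holds.

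For the second inequality, define the \emph{tagged instance} of the decomposition as follows. Replace $\tmu_a$ by its image under $(x,y)\mapsto((a,y),y)$, replace $\lambda$ by its image under $(x,y)\mapsto((k,y),y)$, and combine these measures by~\eqref{eq:decomp}. This instance has the same $\nu$ and $\tnu$, and it meets the hypotheses for attainment. So on it some regressor with $\epsilon$-SP has objective $\cost_{\epsilon/\kappa}(\tnu;\kappa w+\theta)$. By Theorem~\ref{thm:main}(iii), this value is at least $\cost_\epsilon(\nu;w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positivity}]
Let $\bar\mu:=\sum_a\pi_a\mu_a$. By Bayes' rule, the assumption says that $\mu_a\ge(1-\kappa)\bar\mu$. So the $\tmu_a:=\bar\mu+(\mu_a-\bar\mu)/\kappa$ are probability measures, and $\sum_a\pi_a\tmu_a=\bar\mu$. Hence~\eqref{eq:decomp} holds with $\theta=(1-\kappa)\pi$ and $\lambda=0$, and Theorem~\ref{thm:blind} gives the bound. The tagged instance attains it. Marking its measures with primes, we have $\mu_a'=\kappa\tmu_a'+(1-\kappa)\sum_b\pi_b\tmu_b'$ and $\sum_b\pi_b\tmu_b'=\sum_b\pi_b\mu_b'$. So it meets the assumption.
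\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
Let $\tmu_0:=(\mu_0-\mu_1)_+/\tau$ and $\tmu_1:=(\mu_0-\mu_1)_-/\tau$. Then $\mu_a=\tau\tmu_a+\mu_0\wedge\mu_1$, and
\[
\mu_0\wedge\mu_1=\tfrac12\big(\mu_0+\mu_1-|\mu_0-\mu_1|\big)\ \ge\ \vartheta(\tmu_0+\tmu_1),\qquad\vartheta:=\frac{\tau(1-\gamma)}{2\gamma}.
\]
So~\eqref{eq:decomp} holds with $\kappa=\tau$ and $\theta_0=\theta_1=\vartheta$. Put $m:=\tau+2\vartheta=\tau/\gamma$. By~\eqref{eq:transfer} and Jensen's inequality,
\[
\eps_a\ \ge\ \big((\tau+\vartheta)\tilde\eps_a^p+\vartheta\tilde\eps_{1-a}^p\big)^{1/p}\ \ge\ m^{1/p}\,\frac{(\tau+\vartheta)\tilde\eps_a+\vartheta\tilde\eps_{1-a}}{m}.
\]
Summing over $a$ and applying Corollary~\ref{cor:two} to $(\tmu_0,\tmu_1)$ proves the first inequality.

Next take the tagged instance of the decomposition with the same $\tmu_a$, $\kappa=\tau$, $\theta=0$ and $\lambda=\mu_0\wedge\mu_1$. Use Corollary~\ref{cor:two} and~\eqref{eq:transfer} with exponent $q$. They give a regressor with $\epsilon$-SP on this instance whose $\ell_q$ errors sum to $\tau^{1/q}W_{q,\epsilon/\tau}(\nu_+,\nu_-)$. The target distributions are $\nu_0$ and $\nu_1$, so Corollary~\ref{cor:two} and H\"older's inequality yield
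\[
W_{q,\epsilon}(\nu_0,\nu_1)\ \le\ \tau^{1/q}W_{q,\epsilon/\tau}(\nu_+,\nu_-)\ \le\ \tau^{1/q}W_{p,\epsilon/\tau}(\nu_+,\nu_-).
\]
This is the second inequality.

For sharpness, let $X\in\{0,1,2\}$ and $Y=\mathbf 1\{X=1\}$. Give the three points masses $(\tau+\vartheta,\vartheta,1-m)$ in group 0 and $(\vartheta,\tau+\vartheta,1-m)$ in group 1. This instance has parameters $\tau$ and $\gamma$, and $W_q(\nu_0,\nu_1)=\tau^{1/q}$. Predicting $1/2$ on $\{0,1\}$ and $0$ at $2$ is exactly fair and gives $\eps_0+\eps_1=(\tau/\gamma)^{1/p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Let $V:=\max_{a,b}\int(|F_a-F_b|-\epsilon')_+\,dt=(\epsilon-\epsilon')L$. If $V=0$, right continuity shows that $\Ypred=Y$ already satisfies $\epsilon'$-SP. Assume $V>0$. Each regressor below depends only on $Y$ and the seed, and so is blind. For $k=2$ write $D:=F_0-F_1$.

\emph{Construction for (a).} We have
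\[
\frac1L\int_0^L\sum_{j\in\mathbb Z}\big(|D(s+jL)|-\epsilon'\big)_+\,ds=\frac VL=\epsilon-\epsilon'.
\]
So some $s$ has $|D(s+jL)|\le\epsilon$ for all $j$. Round $Y$ to the midpoint of the cell $(s+jL,s+(j+1)L]$ that contains it. Every value of $H_0-H_1$ is then one of the numbers $D(s+jL)$, and $|\Ypred-Y|\le L/2$.

\emph{Construction for (b).} Let $\Ypred=Y+L(S-\frac12)$. Then $\eps_a=(p+1)^{-1/p}L/2$, and
\[
|H_a(t)-H_b(t)|\ \le\ \frac1L\int_{t-L/2}^{t+L/2}|F_a-F_b|\ \le\ \epsilon'+\frac VL=\epsilon .
\]

\emph{Construction for (c).} Let $\Delta:=\nu_0-\nu_1$, with Jordan decomposition $\Delta_+-\Delta_-$. The map $x\mapsto\operatorname{sign}(x)(|x|-\epsilon')_+$ is nondecreasing and $1$-Lipschitz. Its composition with $D$ is therefore the distribution function of a finite signed measure $\sigma$ of total mass zero, and
\[
-\Delta_-((s,t])\ \le\ \sigma((s,t])\ \le\ \Delta_+((s,t])\qquad\text{for all }s<t.
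\]
It follows that $-\Delta_-\le\sigma\le\Delta_+$ as measures, so $\sigma_\pm\le\Delta_\pm$. The distribution function of $\Delta-\sigma$ is at most $\epsilon'$ in absolute value. Let $\Gamma$ be the monotone coupling of $\sigma_+$ and $\sigma_-$. By~\eqref{eq:quantile}, $\int|y-y'|\,d\Gamma=V$.

Put $\rho:=cL$ and $\varphi(\ell):=\min\{1,(\rho/\ell)^p\}$, with $\varphi(0)=1$. Fix a Borel set $P$ that carries $\Delta_+$ and is null for $\Delta_-$. Fix everywhere-defined versions of the densities $d\sigma_\pm/d\Delta_\pm$, with values in $[0,1]$, and of the two disintegrations of $\Gamma$. Given $Y=y$, the regressor acts as follows.
\begin{enumerate}
\item If $y\in P$, then with probability $(d\sigma_+/d\Delta_+)(y)$ it draws a partner from $\Gamma$ conditioned on the first coordinate being $y$.
\item If $y\notin P$, then with probability $(d\sigma_-/d\Delta_-)(y)$ it draws a partner from $\Gamma$ conditioned on the second coordinate being $y$.
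\item If a partner was drawn, at distance $\ell$ from $y$, it outputs their midpoint with probability $\varphi(\ell)$. In all other cases it outputs $y$.
\end{enumerate}
Since $\varphi(\ell)(\ell/2)^p\le(\rho/2)^p$, both errors are at most $\rho/2=cL/2$.

The difference between the two laws of $\Ypred$ is the image of $\Delta_+-\Delta_-$ under this random map. The masses that $\Delta_+$ and $\Delta_-$ send to midpoints cancel. Writing $\delta_y$ for the point mass at $y$, the difference therefore equals
\[
\Delta-\int\varphi(|y-y'|)\,(\delta_y-\delta_{y'})\,d\Gamma
=(\Delta-\sigma)+\int\big(1-\varphi(|y-y'|)\big)(\delta_y-\delta_{y'})\,d\Gamma .
\]
We have $\max_{0\le x\le1}x(1-x^p)=p(p+1)^{-1-1/p}=c$. Taking $x=\rho/\ell$ for $\ell\ge\rho$ shows that $1-\varphi(\ell)\le c\ell/\rho=\ell/L$, and this is trivial for $\ell<\rho$. Hence $\sup_t|H_0(t)-H_1(t)|\le\epsilon'+V/L=\epsilon$.

\emph{Optimality in (a) and (c).} Take $\epsilon'=0$ and the instance of Example~\ref{ex:binary}, for which $L=m/\epsilon$. With $m=(p+1)\epsilon/p\le1$, every blind regressor with $\epsilon$-SP has $\eps_0+\eps_1\ge(p+1)^{-1/p}=cL$. This settles (c).

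For (a), take any $m\in(\epsilon,1]$. A deterministic regressor with $h(0)\ne h(1)$ has KS disparity $m>\epsilon$. So a fair one is constant, and in particular exactly fair. Example~\ref{ex:binary} then gives $\eps_0+\eps_1\ge1=(\epsilon/m)L$. Let $m\downarrow\epsilon$.

\emph{Optimality in (b).} Fix integers $L\ge4$ and $n>2L+2$, and put $\epsilon'=0$ and $\epsilon=1/(nL)$. Let $X=Y$ and let $\upsilon$ be uniform on $\{1,\dots,n\}$. Take $2(n-1)$ groups, with laws
\[
\upsilon\pm\frac1{2n}(\delta_i-\delta_{i+1}),\qquad i=1,\dots,n-1.
\]
Each is at $W_1$ distance $1/(2n)$ from $\upsilon$, and the two groups with the same $i$ are at distance $1/n$. So $V=1/n$, and $L$ agrees with its definition in the theorem.

Let $K_i$ be the distribution function of $h(i,S)$ for a blind regressor $h$ with $\epsilon$-SP. Comparing the two groups with index $i$ gives $|K_i-K_{i+1}|\le1/L$. The group laws average to $\upsilon$, so
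\[
\max_a\eps_a^p\ \ge\ \frac1n\sum_{i=1}^n\Exp|h(i,S)-i|^p
=\frac1n\int_\RR\sum_{i=1}^np\,|t-i|^{p-1}\big|K_i(t)-\mathbf 1\{i\le t\}\big|\,dt .
\]
Fix $t\in[L+1,n-L-1]$ and let $j=\lfloor t\rfloor$. For each integer $1\le s<L/2$, the indices $j-s$ and $j+1+s$ lie in $\{1,\dots,n\}$ at distance at least $s$ from $t$, and
\[
\big(1-K_{j-s}(t)\big)+K_{j+1+s}(t)\ \ge\ \Big(1-\frac{2s+1}{L}\Big)_+ .
\]
So the integrand at $t$ is at least $\Sigma_L:=\sum_{s\ge1}p\,s^{p-1}(1-(2s+1)/L)_+$, and
\[
\max_a\eps_a^p\ \ge\ \frac{n-2L-2}{n}\,\Sigma_L .
\]
By convergence of Riemann sums, $\Sigma_L/(L/2)^p\to\int_0^1p\,x^{p-1}(1-x)\,dx=1/(p+1)$ as $L\to\infty$. Letting $n\to\infty$ and then $L\to\infty$ rules out every constant below $(p+1)^{-1/p}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}
\begin{proof}
We may assume that all errors are finite. Fix $a$, and let $\|\cdot\|$ be the $L_p$ norm given $A=a$. Put $N:=f_a^*(X)-Y$, $Z:=\Ypred-f_a^*(X)$ and $d_a:=\|Z\|$. Conditioning on the seed shows that $f_a^*$ is also optimal among randomized regressors. Hence $\|N+tZ\|\ge\|N\|=\eps_a^*$ for all $t\in\RR$. We claim that $R_a\ge\beta_pd_a$.

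For $p>2$, the inequality of \citet{clarkson} states that
\[
\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2 .
\]
With $x=N$ and $y=N+Z$, it gives $\eps_a^p-(\eps_a^*)^p\ge2^{1-p}d_a^p$.

For $1<p\le2$, the inequality of \citet{ball} states that
\[
\frac{\|x+y\|^2+\|x-y\|^2}2\ge\|x\|^2+(p-1)\|y\|^2 .
\]
So the continuous function $\phi(t):=\|N+tZ\|^2-(p-1)t^2d_a^2$ is midpoint convex, hence convex. Since $\phi(t)\ge\phi(0)-(p-1)t^2d_a^2$, its right derivative at $0$ is nonnegative. Thus $\phi(1)\ge\phi(0)$, which proves the claim.

The numbers $d_a$ are the errors of $\Ypred$ for the target $Y^*:=f_A^*(X)$, whose group laws are $\nu_a^*$. Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:two} now give the two inequalities. For $p=2$, orthogonality gives $R_a=d_a$. The instance with features $(X,A)$ and target $Y^*$ is revealing, so Theorem~\ref{thm:main}(iii) provides an aware regressor that attains equality.
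\end{proof}

\end{document}
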